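# A note on treating a semidefinite program as a special case of one with smaller blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arrow matrix of a second order cone gives a large linear matrix inequality (LMI) which, with extra variables, can be replaced by blocks of order 2. We ask whether such savings can be recognized in general. For every fixed $k\ge3$, we show that it is undecidable whether a set, given by a rational semidefinite formulation with extra variables and blocks of order at most $k+1$, has a formulation with blocks of order at most $k$. For every fixed $k\ge4$, the question is undecidable even for the solution set of a rational LMI without extra variables. In both cases the dimensions of the input can be fixed in advance, depending only on $k$. Hence the least possible block order is not computable. The second order cone case $k=2$ is left open.

## 1. Introduction

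The order of a linear matrix inequality (LMI) can overstate the difficulty of the constraint it expresses. The standard example is

$$\|\bar x\|\le x_0\iff Arw(x):=\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix}\succeq0. \tag{1}$$

Sim and Zhao [19] (see also [14]) described how the solutions of a second order cone program (SOCP) correspond to those of the semidefinite program (SDP) obtained from (1). The correspondence is linear for the dual problems, while their map from SOCP to SDP primal solutions involves square roots. Read from right to left, (1) shows that an LMI of any order may need only small blocks. Indeed, (1) holds if and only if there are numbers $w_i$ with $\sum_i w_i=x_0$ and $\left(\begin{smallmatrix}x_0&x_i\\x_i&w_i\end{smallmatrix}\right)\succeq0$ for all $i\ge1$.

Call a set $K\subset\mathbb R^n$ *$k$-representable* if

$$K=\{x:\ \exists w\quad A_i(x,w)\succeq0,\ i=1,\dots,r\}, \tag{2}$$

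where the $A_i$ are real symmetric matrices of order at most $k$, affine in $(x,w)$. There is no restriction on $r$ or on the number of extra variables $w$. The least such $k$ is Averkov's *semidefinite extension degree* [2]. The case $k=1$ is linear programming, and $k=2$ is SOCP [4, 10].

Much is known about particular sets. Sparse LMIs split into smaller ones [1]. Closed convex semialgebraic sets in the plane are 2-representable, and so are smooth hyperbolicity cones [17, 18]. On the other hand, the cone of positive semidefinite matrices of order $k+1$ is not $k$-representable [2, 10]; see also [7, 15]. The 2-representable slices of this cone in order 3 are classified in [3]. For $k=1$ the general question is decidable [5, 13]. For larger $k$ there are necessary and sufficient conditions [7, 11, 17], but they do not provide a decision procedure.

Can one tell from the data of an SDP whether blocks of order $k$ suffice? We show that for every $k\ge3$ one cannot. From an integer polynomial $P$ we compute a formulation with blocks of order at most $k+1$, whose feasible set is $k$-representable if and only if $P$ has an integer zero. For $k\ge4$ we obtain the same equivalence for an LMI without extra variables (Theorem 2 and Corollary 1). We know of no earlier undecidability result for $k$-representability with $k$ fixed.

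The proof rests on a feature already visible in [19]: the maps that carry solutions between two formulations may be nonlinear, but they can be chosen algebraic. Section 2 constructs sets for which a $k$-representation amounts to writing certain differential forms with $k-1$ algebraic differentials. Section 3 chooses forms for which this depends on a Diophantine equation.

## 2. Relation between block order and differential forms

We use the following facts from [6]. Choices in semialgebraic families can be made semialgebraically. A semialgebraic function on an open set is Nash, that is, analytic and algebraic, on a dense open subset. The first order theory of the reals is decidable. We identify a 1-form on $\mathbb R^N$ with its vector of coefficients.

**Definition 1.** Let $X$ be a semialgebraic set. For a linear space $U$ of functions on $X$, let $\Sigma(U)$ be the cone of sums of squares of elements of $U$. For families of functions $f,g$ depending on the same parameters, write $f\ge_kg$ if there are spaces $U_1,\dots,U_r$ of semialgebraic functions on $X$, of dimension at most $k$ and independent of the parameters, such that always $f-g\in\sum_i\Sigma(U_i)$.

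The next lemma is a form of the criteria in [11, 16, 17].

**Lemma 1.** *Let $s\mapsto f_s$ be an affine map from $\mathbb R^n$ to the semialgebraic functions on $X$. Let $T\subset\mathbb R^n$ be $k$-representable, and put $K=\{s\in T: f_s\ge0\text{ on }X\}$. Then $K$ is $k$-representable if and only if $f_s\ge_k0$ for $s\in K$.*

*Proof.* If $f_s\ge_k0$, then $K=\{s\in T:f_s\in\sum_i\Sigma(U_i)\}$. One Gram matrix for each $U_i$ gives a representation (2).

Conversely, take a representation (2) of $K\neq\emptyset$. Restrict to the affine hull of the feasible pairs $(s,w)$, and remove the common kernel of each block. The system is then strictly feasible. By SDP duality, for each $x\in X$ there are square matrices $R_i(x)$ and a number $c(x)\ge0$ such that

$$f_s(x)=c(x)+\sum_iA_i(s,w)\bullet R_i(x)R_i(x)^T$$

for all feasible $(s,w)$. Choose them semialgebraically. The entries of each column of each $R_i$ span a space of dimension at most $k$. These spaces, together with the span of $\sqrt c$, show that $f_s\ge_k0$. □

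We need four rules for $\ge_k$. Throughout, $C$ denotes constants independent of the parameters.

**(R1)** The relation is preserved by addition, and by multiplication by nonnegative numbers depending on the parameters. It may be checked separately on finitely many sets of parameters, and on finitely many semialgebraic pieces of $X$.

**(R2)** Call a family $\beta$ *bounded* if $\beta=\sum c_ib_i$, with finitely many fixed semialgebraic functions $|b_i|\le1$ and with $\sum|c_i|\le C$. If $\beta$ is bounded and $(f\pm g)^2\ge_k0$, then $\beta fg\ge_k-C(f^2+g^2)$. Indeed, $C\pm\beta$ is a nonnegative combination of the functions $1\pm b_i$, and $(1\pm b_i)\Sigma(U)=\Sigma(\sqrt{1\pm b_i}\,U)$. Now use $4fg=(f+g)^2-(f-g)^2$.

**(R3)** Let $z_0,z_1,\dots,z_N$ be fixed semialgebraic functions, and let $h=z-z_0z^*$, where $z^*\in\mathbb R^N$ is a parameter. Then $h^TDh\ge_20$ if $D$ is diagonally dominant with nonnegative diagonal. The same holds if $D$ ranges over a compact set of positive definite matrices. In both cases $D$ lies in a fixed cone generated by finitely many positive semidefinite matrices of rank one.

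**(R4)** If $X$ is compact and $f$ ranges over polynomials of bounded degree and coefficients with $f\ge1$ on $X$, then $f\ge_10$. To see this, cut $X$ into small pieces. On each piece, $f$ is a constant at least 1 plus a bounded family with $\sum|c_i|\le1$.

Let $N\ge2$ and $Y=[-1,1]^N$. Let $\Xi(y)=\sum_\nu\nu(y)\Xi_\nu$ be a symmetric $N\times N$ polynomial matrix which is positive semidefinite on $Y$. Here $\nu$ runs over the monomials of degree at most some $\Delta$. Multiplying $\Xi$ by a small positive rational number, we assume

$$\sum_\nu\deg(\nu)\,\|\Xi_\nu\|\le\frac1{4N}, \tag{3}$$

where $\|\cdot\|$ is the largest absolute row sum.

Let $\Lambda$ be the set of linear forms on $\mathbb R^N$ with coefficients in $\{-2,\dots,2\}$. A polynomial of degree at most 3 in the coefficients of $\ell$ is determined by its values on $\Lambda$. In particular, the cubes $\ell^3$, $\ell\in\Lambda$, span the cubic forms. All sums over $\ell$ below run over $\Lambda$.

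**Definition 2.** Take variables $y\in Y$, a symmetric $N\times N$ matrix $M$, and scalars $m'_\ell,m''_\ell,a_\nu,\sigma,\rho$. Put

$$m_\ell=\ell^TM\ell,\qquad \kappa=a_1,\qquad B=\sum_\nu a_\nu\Xi_\nu+\rho I.$$

Let $\Theta$ be the set on which $m''_\ell\le\|\ell\|_1^4$ and the matrices

$$\begin{pmatrix}1&y_i&y_j\\y_i&M_{ii}&M_{ij}\\y_j&M_{ij}&M_{jj}\end{pmatrix},\quad
\begin{pmatrix}1&\ell(y)&m_\ell\\\ell(y)&m_\ell&m'_\ell\\m_\ell&m'_\ell&m''_\ell\end{pmatrix},\quad
\begin{pmatrix}1&y_i&a_\nu\\y_i&M_{ii}&a_{y_i\nu}\\a_\nu&a_{y_i\nu}&\rho\end{pmatrix},\quad
\begin{pmatrix}\rho&\kappa\\\kappa&\sigma\end{pmatrix},\quad
\begin{pmatrix}1&\sigma\\\sigma&\kappa\end{pmatrix}$$

are positive semidefinite, for all $i,j,\ell$ and all $\nu$ of degree less than $\Delta$. With further variables $b\in\mathbb R^N$ and $b_0\in\mathbb R$, define the polynomial

$$f(z)=\sum_\ell\big(\ell(z)^4-4\ell(y)\ell(z)^3+6m_\ell\,\ell(z)^2\big)+z^TBz+b^Tz+b_0$$

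and the quadratic form in $\zeta=(z_0,z,(q_\ell),(r_\ell))$

$$\begin{aligned}Q(\zeta)={}&\sum_\ell\big(q_\ell^2-4\ell(y)q_\ell\,\ell(z)+2m_\ell q_\ell z_0+4m_\ell\,\ell(z)^2\big)\\
&+\sum_\ell\big(r_\ell^2-6m_\ell r_\ell\,\ell(z)+4m'_\ell r_\ell z_0+9m''_\ell\,\ell(z)^2\big)+z^TBz+z_0(b^Tz+b_0z_0).\end{aligned}$$

Let $K$ be the subset of $\Theta\times\mathbb R^{N+1}$ where $f\ge0$ on $Y$. Let $K'$ be the subset where $Q$ is positive semidefinite.

The coefficients of $f$ and $Q$ are affine in the variables. Thus $K$ is closed and convex, and $K'$ is the solution set of one block diagonal LMI.

On $\Theta$ put $V=M-yy^T$, $v=\operatorname{tr}V$ and $v_\ell=\ell^TV\ell$. The constraints give $v_\ell\ge0$, $m''_\ell\ge m_\ell^2$, $\kappa\ge0$ and $\rho\ge\kappa^{3/2}$.

**Lemma 2.** *On $\Theta$, with $h$ as in (R3),*

$$h^TBh+\sum_\ell v_\ell\,\ell(h)^2\ \ge_3\ \kappa\,h^T\Xi(y)h+\frac{v+\rho}{4N}|h|^2 .$$

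*Proof.* For $i<j$,

$$\begin{aligned}&v_{z_i+z_j}(h_i+h_j)^2+v_{z_i-z_j}(h_i-h_j)^2+4V_{ii}h_i^2+4V_{jj}h_j^2\\
&\qquad=2(V_{ii}+V_{jj})(h_i^2+h_j^2)+4(V_{ii}h_i^2+2V_{ij}h_ih_j+V_{jj}h_j^2).\end{aligned}$$

The $2\times2$ principal submatrices of $V$ are positive semidefinite, so the last term lies in $\Sigma(\operatorname{span}(z_0,z_i,z_j))$. Summing over $i<j$ gives

$$\sum_\ell v_\ell\,\ell(h)^2\ge_3\frac{v}{2N}|h|^2. \tag{4}$$

The third matrix in Definition 2 gives $|a_{y_i\nu}-y_ia_\nu|\le\sqrt{V_{ii}\rho}\le v+\rho$. By induction, $|a_\nu-\kappa\nu(y)|\le\deg(\nu)(v+\rho)$. Hence (3) gives $\|B-\rho I-\kappa\Xi(y)\|\le(v+\rho)/(4N)$. Now apply (4) and (R3). □

**Theorem 1.** *Let $k\ge3$.*

*(a) Suppose that on $Y$ the matrix $\Xi$ is a finite sum of matrices $\omega\omega^T$, where each $\omega$ has the form $\sum_{i=1}^{k-1}\alpha_i\,du_i$ with polynomials $u_i$ and bounded functions $\alpha_i$. Then $K$ is $k$-representable.*

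*(b) If in addition $k\ge4$, then $K'$ is $k$-representable.*

*(c) Suppose that $K$ or $K'$ is $k$-representable. Then every nonempty open subset of $Y$ contains an open ball $O$ with finitely many Nash maps $u:O\to\mathbb R^{k-1}$ such that the following holds. For each $y\in O$, the matrix $\Xi(y)$ is a sum of matrices $\omega\omega^T$, where each $\omega$ lies in $\operatorname{span}(du_1(y),\dots,du_{k-1}(y))$ for one of these maps.*

*Proof.* (a) We apply Lemma 1 with $X=Y$. Take a point of $K$, let $z^*$ minimize $f$ on $Y$, and put $z_0=1$, $h=z-z^*$ and $p=z^*-y$. The affine function $f(z^*)+\nabla f(z^*)^Th$ is nonnegative on $Y$, so it is a nonnegative combination of the functions $1\pm z_i$.

Up to an affine function,

$$f=\sum_\ell\big(\ell(z-y)^4+6v_\ell\,\ell(z)^2\big)+z^TBz .$$

The terms of order at least two in $h$ of $\ell(p+h)^4$ add up to

$$\tfrac15\ell(h)^4+\tfrac45\big(\ell(h)^2+\tfrac52\ell(p)\ell(h)\big)^2+\ell(p)^2\ell(h)^2 .$$

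Each of these three terms lies in $\Sigma(\operatorname{span}(1,\ell,\ell^2))$. By Lemma 2, and by (4) with $pp^T$ in place of $V$,

$$f\ \ge_3\ \tfrac15\sum_\ell\ell(h)^4+\kappa\,h^T\Xi(y)h+\frac{|p|^2+v+\rho}{4N}|h|^2. \tag{5}$$

Fix a small $\eta\in(0,1)$; the constants $C$ will not depend on it. If $v+\rho\ge\eta\kappa$, we are done by (R3), applied to the matrices $\Xi(y)+\frac\eta{4N}I$. Otherwise $\rho\ge\kappa^{3/2}$ gives

$$\kappa<\eta^2,\qquad v<\eta^3. \tag{6}$$

By diagonal dominance and $\kappa|p|\le\kappa^{1/4}(|p|^2+\rho)$,

$$\kappa\,h^T\Xi(y)h\ \ge_2\ \kappa\,h^T\Xi(z^*)h-C\kappa^{1/4}(|p|^2+\rho)|h|^2 .$$

Consider one summand $\omega\omega^T$ of $\Xi(z^*)$. The function

$$\phi=\sum_i\alpha_i(z^*)\big(u_i(z)-u_i(z^*)\big)$$

lies in the fixed space $\operatorname{span}(1,u_1,\dots,u_{k-1})$. The polynomial $(\omega^Th)^2-\phi^2$ has order at least three in $h$, so it equals $\sum_\ell\beta_\ell\,\ell(h)^3$ with bounded families $\beta_\ell$. Apply (R2) to $\kappa^{7/8}\ell(h)$ and $\kappa^{1/8}\ell(h)^2$. We obtain

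$$\kappa(\omega^Th)^2\ \ge_k\ -C\kappa^{1/4}\Big(\rho|h|^2+\sum_\ell\ell(h)^4\Big).$$

For small $\eta$, the other terms of (5) absorb these losses. Thus $f\ge_k0$.

(b) Let $X$ be the unit sphere in the space of the $\zeta$. Let $n_j$ run over the linear forms

$$q_\ell-2\ell(y)\ell(z)+m_\ell z_0,\qquad r_\ell-3m_\ell\,\ell(z)+2m'_\ell z_0 .$$

Then $Q-\sum_jn_j^2$ depends only on $(z_0,z)$, and its $z$-block is

$$D=B+\sum_\ell\big(4v_\ell+9(m''_\ell-m_\ell^2)\big)\ell\ell^T .$$

On $K'$ this difference is positive semidefinite. So it equals $h^TDh+cz_0^2$ with $c\ge0$ and $h=z-z_0z^*$, for some $z^*\in\mathbb R^N$. Note that $z^*$ need not be bounded. By Lemma 2,

$$Q\ \ge_3\ \sum_jn_j^2+\kappa\,h^T\Xi(y)h+\frac{v+\rho}{4N}|h|^2. \tag{7}$$

As in (a), we may assume (6).

Let $n_j^y$ be $n_j$ with $m_\ell,m'_\ell$ replaced by $\ell(y)^2,\ell(y)^3$. We have $v_\ell\le Cv$, and the second matrix in Definition 2 gives $|m'_\ell-\ell(y)m_\ell|\le C\sqrt{v_\ell}$. So the coefficients of $n_j-n_j^y$ are at most $C\sqrt v$ in absolute value.

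Let $T_y$ be the common kernel of the $n_j^y$. On $T_y$, put $g=z-z_0y$. Direct substitution gives

$$\ell(g)^2=\ell(z)^2-z_0q_\ell,\qquad 2\ell(y)\ell(g)^2=\ell(z)q_\ell-z_0r_\ell. \tag{8}$$

Hence the entries of $gg^T$ are restrictions to $T_y$ of quadratic forms in $\zeta$ that do not depend on $y$. Taking the Laplacian in $\ell$ of $\ell(y)\ell(g)^2$ shows the same for the vector $g'=|g|^2y+2gg^Ty$. It follows that

$$|g|^4y=|g|^2g'-\tfrac23gg^Tg'$$

is the restriction of a fixed vector of quartic forms.

For a polynomial $u$, put $\hat u=z_0u(y)+du(y)^Tg$ on $T_y$. For large $J$, the function $|g|^{2J}\hat u$ is therefore the restriction of a fixed form of degree $2J+1$. So is $z_0^{2J}\hat u$. Indeed, for $z_0=1$ we have $y=z-g$, and $\hat u-u(z)$ is a polynomial in $(z,g)$ of order at least two in $g$. By (8) and $\ell(g)^3=\ell(z)\ell(g)^2-\ell(y)\ell(g)^2$, every monomial in $g$ of degree at least two is a fixed polynomial in $\zeta$.

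Let $\chi$ be a fixed form that restricts to $z_0^{2J}+|g|^{2J}$. For each polynomial $u_i$ in the hypothesis, we have found a fixed form $\tilde u_i$ with $\tilde u_i=\chi\hat u_i$ on every $T_y$.

The form $\chi$ is positive on $T_y\cap X$. Let $2\chi_0>0$ be its minimum over these sets for $y\in Y$. Put

$$X_1=X\cap\{\chi\ge\chi_0\},\qquad X_2=X\cap\{\chi\le\chi_0\}.$$

By compactness, for small $\eta$,

$$\sum_jn_j^2\ge1/C\quad\text{on }X_2. \tag{9}$$

Consider a summand $\omega\omega^T$ of $\Xi(y)$. We claim that on $X_1$

$$\omega^Th=\phi+e,\qquad e=\sum_j\beta_jn_j+\sqrt v\sum_i\beta'_ih_i, \tag{10}$$

where $\beta_j,\beta'_i$ are bounded families and $\phi\in\operatorname{span}(z_0,\tilde u_1/\chi,\dots,\tilde u_{k-1}/\chi)$.

To prove this, put $c'=\omega^Ty-\sum_i\alpha_i(y)u_i(y)$. The form

$$F=\chi\,(\omega^Tz-c'z_0)-\sum_i\alpha_i(y)\tilde u_i$$

has bounded coefficients and vanishes on $T_y$. Expanding it in the coordinates $(z_0,z,(n_j^y))$ gives

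$$F=\sum_j\beta_jn_j^y=\sum_j\beta_jn_j+\sqrt v\,F_1,$$

where $\beta_j$ and $F_1$ are forms with bounded coefficients.

Let $\zeta^*$ be a unit vector spanning the common kernel of the $h_i$ and $n_j$. Its coordinate $z_0$ is nonzero, and $\zeta^*\in X_1$ by (9). Every linear form with bounded coefficients is a multiple of $z_0$ plus a combination of the $n_j$ and $h_i$ with bounded coefficients: match first the coefficients of $q,r$, and then those of $z$. The multiple of $z_0$ is zero if the form vanishes at $\zeta^*$.

Now the form

$$F_1-\frac{F_1(\zeta^*)}{\chi(\zeta^*)}\,\chi\,\zeta^T\zeta^*$$

vanishes at $\zeta^*$. So it is a combination, with bounded polynomial coefficients, of orthonormal linear forms vanishing at $\zeta^*$. Apply the preceding observation to these linear forms and to $\zeta^T\zeta^*$. We find that $F_1$ is a multiple of $\chi z_0$ plus a combination of the $n_j,h_i$ with bounded families as coefficients. Dividing $F$ by $\chi$ proves (10).

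By (10), $(\omega^Th)^2=\phi^2+2(\omega^Th)e-e^2$. We apply (R2) to the products occurring in the last two terms. Any $h_i$ and $n_j$ lie in a common fixed space of dimension at most 4, so we may use the pair $\kappa^{7/8}h_i,\ \kappa^{1/8}n_j$. Each $n_j\pm n_{j'}$ also lies in a fixed space of dimension at most 4, such as $\operatorname{span}(z_0,\ell,\ell',q_\ell\pm q_{\ell'})$. Since $\kappa\sqrt v\le\kappa^{1/4}(v+\rho)$, we get on $X_1$

$$\kappa(\omega^Th)^2\ \ge_k\ -C\kappa^{1/4}\Big(\sum_jn_j^2+(v+\rho)|h|^2\Big).$$

For small $\eta$, (7) now gives $Q\ge_k0$ on $X_1$.

On $X_2$ we have $\sum_jn_j^2\ge_11/C$, by (9) and (R4). Also $\omega^Th=-(\omega^Tz^*)z_0+(\omega^Tz)\cdot1$. This is (10) with the constant function 1 in place of the $n_j$, and the same estimate applies. Thus $Q\ge_k0$ on $X$.

(c) We differentiate sums of squares at generic points, an idea used by Scheiderer in [16]. For $y\in Y$ and $0<\tau\le1$, the values

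$$M=yy^T,\quad m'_\ell=\ell(y)^3,\quad m''_\ell=\ell(y)^4,\quad a_\nu=\tau^2\nu(y),\quad \sigma=\tau,\quad\rho=\tau^3$$

give a point of $\Theta$ with $B=\tau^2(\Xi(y)+\tau I)$. For suitable $(b,b_0)$ we obtain a point of $K$ with

$$f=\sum_\ell\ell(z-y)^4+(z-y)^TB(z-y).$$

Likewise, we obtain a point of $K'$ with $Q=\sum_j(n_j^y)^2+(z-z_0y)^TB(z-z_0y)$. In this case substitute $z_0=1$, $q_\ell=\ell(z)^2$ and $r_\ell=\ell(z)^3$. Each $n_j^y$ then becomes divisible by $\ell(z-y)^2$.

In either case, Lemma 1 gives spaces $U_i$ of semialgebraic functions on $Y$, of dimension at most $k$, with the following property. For all $y$ and $\tau$, the cone $\sum_i\Sigma(U_i)$ contains a function

$$(z-y)^T(\Xi(y)+\tau I)(z-y)+O(|z-y|^4).$$

Choose a ball $O$ on which all elements of the $U_i$ are Nash, and on which each $U_i$ either vanishes or has a nowhere zero element $u_{i0}$. Discard the spaces that vanish. Each $E_i=\{d(u/u_{i0}):u\in U_i\}$ is spanned by $k-1$ differentials of Nash functions.

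For $y\in O$, every function that is squared in the decomposition vanishes at $y$. So its differential at $y$ lies in some $E_i(y)$. Comparing Hessians, $\Xi(y)+\tau I$ is a sum of positive semidefinite matrices with ranges in the $E_i(y)$. These matrices stay bounded as $\tau\to0$, and a limit proves (c). □

## 3. Equivalence between $k$-representability and integer solvability

We now choose $\Xi$. Differential equations with parameters have been used before to encode Diophantine problems [9]. The rank argument in the proof of Theorem 2(c) follows the classical treatment of Pfaff's problem and of Cauchy characteristics [8].

Fix $k\ge3$ and $P\in\mathbb Z[a_1,\dots,a_m]$ of degree at most $d$, where $d\ge1$. Take parameters $c=(\varepsilon,\gamma_1,\dots,\gamma_m,e)$, put $\gamma_0=0$, and define

$$A_c(x)=-2x\sum_{i=0}^m\sum_{j=2i+1}^{2i+2}\frac{1+\gamma_i}{j^2-\varepsilon^2x^2},\qquad \Pi_c(x)=\prod_{j=1}^{2m+2}(j^2-\varepsilon^2x^2),$$

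$$R(c)=\varepsilon^{2d}\big(e-P(\gamma/\varepsilon^2)\big).$$

Then $\Pi_c$, $\Pi_cA_c$ and $R$ are polynomials in $c$ of degree at most $\delta=\max(4m+4,2d+1)$, and $R(0)=0$. For $\varepsilon\ne0$ we have $A_c=W'/W$, where

$$W=\prod_{i=0}^m\prod_{j=2i+1}^{2i+2}|j^2-\varepsilon^2x^2|^{n_i},\qquad n_i=\frac{1+\gamma_i}{\varepsilon^2}.$$

**Lemma 3.** *Suppose that all coordinates of $c$ lie in $(-1,1)$ and that $R(c)=0$. If $w'+A_cw=1$ has a Nash solution on some interval, then $P$ has an integer zero.*

*Proof.* The conjugates of the solution over $\mathbb R(x)$ satisfy the same equation. Their average is a solution $w\in\mathbb R(x)$. A pole of $w$ can occur only at a pole of $A_c$, and its order must equal the residue of $A_c$ there.

If $\varepsilon=0$, then $A_c$ is a nonzero multiple of $x$, and $w$ is a polynomial. Comparing degrees gives a contradiction. So $\varepsilon\ne0$.

Suppose that some $n_i$ is not an integer. The points $(2i+1)/\varepsilon$ and $(2i+2)/\varepsilon$ are consecutive poles of $A_c$, both with residue $n_i>0$. So $w$ is regular on the closed interval between them, and $Ww$ vanishes at both ends. But $(Ww)'=W>0$ inside, a contradiction.

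Hence all $a_i=n_i-n_0=\gamma_i/\varepsilon^2$ are integers. Finally, $P(a)=e$ is an integer in $(-1,1)$, so $P(a)=0$. □

Let $\mathbb R^N$ have coordinates $x$, $s_\alpha$ ($|\alpha|\le3\delta$), and $t^j_\beta,w^j_\beta$ ($|\beta|\le\delta$, $1\le j\le k-2$). Here $\alpha$ and $\beta$ are exponents of monomials in $c$. Put

$$s_c=\sum_\alpha c^\alpha s_\alpha,\qquad t_c^j=\sum_\beta c^\beta t^j_\beta,\qquad w_c^j=\sum_\beta c^\beta w^j_\beta .$$

Treating $c$ as constant, define 1-forms

$$\pi_c^1=dw_c^1+(A_cw_c^1-1)\,dx,\qquad \pi_c^j=dw_c^j\quad(j\ge2),$$

$$\omega_c=ds_c-\Pi_c\sum_{j=1}^{k-2}t_c^j\pi_c^j=\sum_{|\alpha|\le3\delta}c^\alpha\theta_\alpha .$$

The last equality defines the polynomial 1-forms $\theta_\alpha$. Each $\theta_\alpha-ds_\alpha$ involves only $(x,t,w)$, so the $\theta_\alpha$ are linearly independent at every point.

We identify a linear functional $\lambda$ on the polynomials in $c$ of degree at most $3\delta$ with the vector of its values $\lambda_\alpha=\lambda(c^\alpha)$. Let $[c]$ denote evaluation at the point $c$. Call

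$$c(n,a)=(1/n,\ a/n^2,\ P(a))$$

a *good point* if $n\ge2$ is an integer, $a\in\mathbb Z^m$, and all $n^2+a_i\ge0$. The polynomial $R$ vanishes at good points.

**Definition 3.** Let $L=6\delta(d+2)$. Let $G$ consist of the good points with $2\le n\le L+2$ and $0\le a_i\le L$. Choose a rational $\eta>0$ so small that

$$|\lambda-[0]|\le\eta\ \Longrightarrow\ |\lambda(c_i\Pi_c)|<\lambda(\Pi_c) \tag{11}$$

for all $|x|\le1$ and all coordinates $c_i$ of $c$. Choose a rational $\mu>0$ with $\mu\sum_{g\in G}|[g]|^2\le\eta^2$. Put

$$S=[0][0]^T+\mu\sum_{g\in G}[g][g]^T,$$

$$\Xi=\sum_{\alpha,\alpha'}S_{\alpha\alpha'}\theta_\alpha\theta_{\alpha'}^T=\omega_0\omega_0^T+\mu\sum_{g\in G}\omega_g\omega_g^T .$$

Let $K_P$ and $K'_P$ be the sets of Definition 2 for a positive rational multiple of $\Xi$ satisfying (3).

The choice (11) is possible because $\Pi_0$ is a positive constant. All these data are rational and can be computed from $P$.

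**Theorem 2.** *Let $k\ge3$.*

*(a) From $P$ one can compute a rational representation (2) of $K_P$ with blocks of order at most $k+1$, and a rational LMI whose solution set is $K'_P$. Their dimensions depend only on $k,m,d$.*

*(b) If $P$ has an integer zero, then $K_P$ is $k$-representable. If moreover $k\ge4$, so is $K'_P$.*

*(c) If $K_P$ or $K'_P$ is $k$-representable, then $P$ has an integer zero.*

*Proof.* (a) Each $\omega_c$ is a combination of the differentials of the $k$ linear functions $s_c,x,w_c^1,\dots,w_c^{k-2}$. So the term $h^T\Xi(y)h$ in (5) is a sum of squares from the spaces spanned by 1 and these functions, for $c\in G\cup\{0\}$.

The remaining terms of (5), and its proof, use only the spaces $\operatorname{span}(1,\ell,\ell^2)$, $\operatorname{span}(1,z_i,z_j)$ and $\operatorname{span}(\sqrt{1\pm z_i})$. Introducing Gram matrices and matching coefficients as in Lemma 1 gives the representation of $K_P$. The LMI for $K'_P$ is in Definition 2.

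(b) At a good point, the exponents $n_0=n^2$ and $n_i=n^2+a_i$ are nonnegative integers. So $W$ is a positive polynomial on $[-1,1]$, and

$$\pi_c^1=W^{-1}\,d\Big(Ww_c^1-\int_0^xW\Big).$$

Thus $\omega_c$ is a combination of the differentials of $k-1$ polynomials, with coefficients bounded on $Y$.

A polynomial in $c$ of degree at most $6\delta$ becomes, at $c(n,a)$, a polynomial of degree at most $L$ in each of $1/n,a_1,\dots,a_m$. If it vanishes on $G$, it therefore vanishes at all good points. Hence $[c][c]^T$ lies in the span of the matrices $[g][g]^T$, $g\in G$, for every good point $c$.

Now let $P(a)=0$. Then $c(n,a)$ is good for large $n$, and it tends to $0$. So $[0][0]^T$ lies in the same span, and

$$[0][0]^T=[c(n,a)][c(n,a)]^T+\sum_{g\in G}\mu_g[g][g]^T$$

with coefficients $\mu_g\to0$ as $n\to\infty$. For large $n$, all $\mu+\mu_g$ are positive. Then $\Xi$ is a positive combination of matrices $\omega_c\omega_c^T$ with $c$ good. Theorem 1(a) and (b) apply.

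(c) Apply Theorem 1(c) inside the open set where $t_0^1>\sum_{\beta\ne0}|t^1_\beta|$. There $t^1_c>0$ whenever all coordinates of $c$ lie in $(-1,1)$.

Fix $y\in O$. Each vector $\omega$ in the decomposition of $\Xi(y)$ lies in the range of $\Xi(y)$, so it equals $\sum_\alpha\lambda_\alpha\theta_\alpha$ for some $\lambda$. These $\lambda$ satisfy $\sum\lambda\lambda^T=S$. Comparing diagonal entries,

$$\sum|\lambda-\lambda(1)[0]|^2\le\eta^2\le\eta^2\sum\lambda(1)^2 .$$

So one of them, after scaling, satisfies $\lambda(1)=1$ and $|\lambda-[0]|\le\eta$. It lies in the range of $S$, so $\lambda(\Pi_cR)=0$.

Choose $\lambda$ semialgebraically and shrink $O$. We obtain Nash maps $\lambda$ and $u=(u_1,\dots,u_{k-1})$ of constant rank on $O$ such that

$$\omega:=\sum_\alpha\lambda_\alpha\theta_\alpha\ \in\ E:=\operatorname{span}(du_1,\dots,du_{k-1}).$$

Let $\mathcal I$ be the span of the $\theta_\alpha$, and let $H$ be their common kernel. We have

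$$d\omega=\sum_\alpha d\lambda_\alpha\wedge\theta_\alpha+\Omega,\qquad \Omega=\sum_\alpha\lambda_\alpha\,d\theta_\alpha. \tag{12}$$

At each point, $\Omega$ involves only $dx,dt,dw$, and these differentials are linear coordinates on $H$.

We first bound the rank of $\Omega$ from both sides. The form $\omega$ vanishes on the level sets of $u$, so $d\omega$ vanishes on $\ker E$. Hence $H\cap\ker E$ is isotropic for $\Omega$. Its codimension in $H$ is $\dim E-\dim(E\cap\mathcal I)\le k-2$. Therefore

$$\operatorname{rank}\Omega\le2(k-2).$$

On the other hand, put $\lambda'(F)=\lambda(\Pi_cF)$ for polynomials $F$ in $c$ of degree at most $2\delta$. By (11), $\lambda'(1)>0$. On the hyperplane $dx=0$,

$$\Omega=-\sum_{j=1}^{k-2}\sum_{\beta,\beta'}\lambda'(c^{\beta+\beta'})\,dt^j_\beta\wedge dw^j_{\beta'} .$$

The rank of this restriction is $2(k-2)$ times the rank of the nonzero matrix $(\lambda'(c^{\beta+\beta'}))$. So all our bounds are equalities, with three consequences.

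1. The matrix $(\lambda'(c^{\beta+\beta'}))$ has rank one. Hence $\lambda'(F)=\lambda'(1)F(\hat c)$ for $\deg F\le2\delta$, where $\hat c_i=\lambda'(c_i)/\lambda'(1)$. By (11), all coordinates of $\hat c$ lie in $(-1,1)$. Also $R(\hat c)=0$.
2. We have $E\cap\mathcal I=\mathbb R\omega$, and $H\cap\ker E$ is a maximal isotropic subspace of $H$. In particular, it contains the radical of $\Omega|_H$.
3. This radical is not contained in the hyperplane $dx=0$, since otherwise restriction to the hyperplane would lower the rank.

At each point of $O$, take $\xi$ in this radical with $dx(\xi)=1$. The covector $d\omega(\xi,\cdot)$ vanishes on $\ker E$ and on $H$, so it is a multiple of $\omega$. By (12) it equals $\sum_\alpha d\lambda_\alpha(\xi)\theta_\alpha$. Since $\lambda(1)=1$, we conclude that $d\lambda(\xi)=0$.

Next, $\hat c$ is constant on the level sets of $\lambda$. Suppose two points have the same $\lambda$, first coordinates $x,x'$, and values $\hat c,\hat c'$. Evaluating $\lambda(\Pi_c(x)\Pi_c(x')F)$ in two ways gives

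$$\lambda(\Pi_c(x))\,\Pi_{\hat c}(x')\,F(\hat c)=\lambda(\Pi_c(x'))\,\Pi_{\hat c'}(x)\,F(\hat c')$$

for every affine $F$. The factors in front of $F$ are positive, so $\hat c=\hat c'$. In particular, $d\hat c(\xi)=0$.

The equations $\Omega(\partial/\partial t^j_\beta,\xi)=0$ say that

$$\lambda\big(F\,\Pi_c\,\pi_c^j(\xi)\big)=0\qquad\text{whenever }\deg F\le\delta. \tag{13}$$

Take $F=\Pi_c$. Since $\Pi_c\pi_c^j(\xi)$ is a polynomial in $c$ of degree at most $2\delta$, we get $\pi_{\hat c}^j(\xi)=0$. Taking $F=t_c^j$ and using $\omega(\xi)=0$, we get $\sum_\alpha\lambda_\alpha\,ds_\alpha(\xi)=0$. Consequently, $\xi$ lies in the kernel of the differential of the Nash map

$$\Big(u,\ \lambda,\ \sum_\alpha\lambda_\alpha s_\alpha,\ w^2_{\hat c},\dots,w^{k-2}_{\hat c}\Big).$$

Shrink $O$ so that this map has constant rank, and let $\Gamma$ be a nonempty level set. It is a Nash manifold, $\hat c$ is constant on it, and $\xi$ is tangent to it at each of its points.

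On $\Gamma$, the forms $\omega$ and $\sum_\alpha\lambda_\alpha ds_\alpha$ vanish. So do the forms $\lambda(\Pi_ct_c^j\pi_c^j)=\lambda'(1)t^j_{\hat c}\,dw^j_{\hat c}$ for $j\ge2$. Hence $\lambda(\Pi_ct^1_c\pi^1_c)$ vanishes on $\Gamma$.

This last form differs from $\lambda'(1)t^1_{\hat c}\pi^1_{\hat c}$ by a multiple of $dx$. Both vanish at $\xi$, so they are equal. Since $t^1_{\hat c}>0$, we obtain $\pi^1_{\hat c}=0$ on $\Gamma$.

As $dx(\xi)=1$, the manifold $\Gamma$ contains a Nash curve parametrized by $x$. Along it, $w^1_{\hat c}$ is a Nash solution of $w'+A_{\hat c}w=1$. Lemma 3 completes the proof. □

By the theorem of Davis, Putnam, Robinson and Matiyasevich [12], there is an integer polynomial $P_0(a_0,a_1,\dots,a_m)$ for which no algorithm decides, given $a_0\in\mathbb N$, whether $P_0(a_0,\cdot)$ has an integer zero. Applying Theorem 2 to these polynomials gives our main result.

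**Corollary 1.** *For each $k\ge3$, no algorithm decides whether a set given by a rational representation (2) with blocks of order at most $k+1$ is $k$-representable. For each $k\ge4$, no algorithm decides whether the solution set of a rational LMI is $k$-representable. Both statements remain true for inputs of certain fixed dimensions, depending only on $k$.*

We record three consequences, for the same ranges of $k$.

(i) The semidefinite extension degree of the solution set of a rational LMI is not computable.

(ii) For the $k$-representable inputs, the number $r$ of blocks needed in (2) has no computable bound in terms of the bit size of the input, even in fixed dimensions. Indeed, $r$ blocks need at most $rk(k+1)/2$ extra variables. So for each $r$, the existence of a representation is a first order statement about the reals and can be decided. A computable bound would contradict Corollary 1.

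(iii) By the same observation, the $k$-representable inputs can be enumerated. Since every recursively enumerable set is Diophantine [12], both problems in Corollary 1 are equivalent to the halting problem.

Two cases remain open. Our proof for LMIs without extra variables needs $k\ge4$, because of the products $h_in_j$ and $n_jn_{j'}$ in Theorem 1(b). Our proof for general formulations needs $k\ge3$, because of the fourth powers in (5) and the form $\pi^1_c$. In particular, we do not know whether an algorithm can tell when an SDP can be treated as an SOCP.

## References

1. Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* **107**, 101–149 (1988)
2. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* **3**, 128–151 (2019)
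3. Averkov, G.: Second-order cone representable slices of the positive semidefinite cone of size three. arXiv:1909.08937 (2019)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26**, 193–205 (2001)
5. Bhardwaj, A., Rostalski, P., Sanyal, R.: Deciding polyhedrality of spectrahedra. *SIAM J. Optim.* **25**, 1873–1884 (2015)
6. Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry.* Springer, Berlin, 1998
7. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
8. Bryant, R.L., Chern, S.S., Gardner, R.B., Goldschmidt, H.L., Griffiths, P.A.: *Exterior Differential Systems.* Springer, New York, 1991
9. Denef, J., Lipshitz, L.: Power series solutions of algebraic differential equations. *Math. Ann.* **267**, 213–238 (1984)
10. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. *Math. Program.* **175**, 109–118 (2019)
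11. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013)
12. Matiyasevich, Yu.V.: *Hilbert's Tenth Problem.* MIT Press, Cambridge, 1993
13. Ramana, M.V.: Polyhedra, spectrahedra, and semidefinite programming. In: *Topics in Semidefinite and Interior-Point Methods*, Fields Inst. Commun. **18**, 27–38 (1998)
14. Sampourmahani, P., Mohammadisiahroudi, M., Terlaky, T.: On semidefinite representations of second-order conic optimization problems. arXiv:2301.12007 (2023)
15. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* **30**, 1033–1047 (2020)
16. Scheiderer, C.: Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2**, 26–44 (2018)
17. Scheiderer, C.: Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* **5**, 114–139 (2021)
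18. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
19. Sim, C.-K., Zhao, G.: A note on treating a second order cone program as a special case of a semidefinite program. *Math. Program.* **102**, 609–613 (2005)
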